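# Multiple change-point detection for multivariate variability under adversarial contamination: exact limits using data depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramsay and Chenouri showed that depth ranks estimate a fixed number of changes in a clean multivariate sequence of length $N$, with error at most $N^\phi$ for any $\phi>1/2$. We strengthen this conclusion and extend it to sequences in which each observation is replaced by an adversary with probability $\varepsilon$. Measure a change by the largest difference $\kappa$ in the probability of a depth region. We prove that the changes can be counted consistently if and only if $\gamma=(1-\varepsilon)\kappa-2\varepsilon$ is positive. For regions of VC dimension $v$, a spacing $\Delta$ of order $\gamma^{-2}(v+\log(N/\Delta))$ suffices, and $\ell$ changes are then located with error of order $\gamma^{-2}(v+\log \ell)$. Both rates are minimax near the threshold. We also find a second exact threshold. When the outliers do not depend on the clean data, the error can be bounded independently of the dimension if $(1-\varepsilon)\kappa>\tau(\varepsilon)$, and cannot be if $(1-\varepsilon)\kappa<\tau(\varepsilon)$. The function $\tau$ is explicit, and equals $3\varepsilon-2\varepsilon^2$ for $\varepsilon\le(3-\sqrt5)/4$. No moment or smoothness conditions are needed.

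*Keywords:* Depth function, Multiple change-point, Huber contamination, Minimax rate

## 1 Introduction

Change-point methods began as tools for quality control (Page, 1954), and are now used whenever a long record must be divided into stable periods. We study the offline problem, with changes in multivariate variability as the main example. Outliers are especially troublesome here, since a period with many outliers resembles a period of high variability.

Ramsay and Chenouri (2020), building on Chenouri et al. (2020), proposed two algorithms based on data depth ranks. Their Theorems 1 and 2 state that, with probability tending to one, the number of changes is estimated correctly and every location error is at most a multiple of $N^\phi$, for any $\phi>1/2$. They assume a fixed number of changes, spacing proportional to $N$, Lipschitz depth distributions, root-$N$ consistent sample depths and a shift in mean rank.

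These theorems allow heavy tails, but not contamination that varies in time. Suppose that a standard normal sequence has no change, and that a fraction $\varepsilon$ of its second half is replaced by $\mathcal N(0,4I)$ observations. The mean depth rank shifts, so a method that detects every fixed shift reports a false change. This happens for every $\varepsilon>0$. The tolerated amount of contamination must therefore be an input to the method.

We prove consistency for two such methods and show that their tolerance cannot be improved. The number of changes may grow, their sizes may shrink, and the regularity conditions above are removed. We distinguish an *oblivious* adversary, whose outliers are independent of the clean data, from an *adaptive* one, who sees those data. The table summarizes the results for fixed $\varepsilon\in(0,1/3)$, fixed jump size $\kappa$, long segments and large dimension $d$. The depth regions are ellipsoids, and the errors refer to one change.

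| Jump | Counting | Best error, oblivious | Best error, adaptive |
|---|---|---|---|
| $(1-\varepsilon)\kappa\le2\varepsilon$ | impossible | at least half the spacing | at least half the spacing |
| $2\varepsilon<(1-\varepsilon)\kappa<\tau(\varepsilon)$ | possible | between orders $d$ and $d^2$ | order $d^2$ |
| $(1-\varepsilon)\kappa>\tau(\varepsilon)$ | possible | bounded in $d$ | order $d^2$ |

Much is known for clean data. Dümbgen (1991) obtained $O_p(1)$ errors for a single nonparametric change. Verzelen et al. (2023) and Cho and Kirch (2022) obtained optimal rates for multiple mean changes. Rates within logarithmic factors of optimal are known for covariance changes (Wang et al., 2021), for changes in Kolmogorov distance (Madrid Padilla et al., 2021) and for ranks of general scores (Cui et al., 2025). Ramsay and Chenouri (2025) extended the depth rank approach to functional data. Our rates at $\varepsilon=0$ are of this familiar kind, and our contribution concerns $\varepsilon>0$.

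Less is known under contamination. Fearnhead and Rigaill (2019) use bounded losses to resist outliers. The closest work is that of Li and Yu (2021), who introduced the oblivious model used here. They treat univariate mean changes, and obtain a detection boundary up to constants and nearly optimal location errors. For two *known* laws at total variation distance $\kappa$, robust testing is possible exactly when $(1-\varepsilon)\kappa>\varepsilon$ (Huber, 1965; see also Chen et al., 2018). To our knowledge, the exact limits for unknown segment laws have not been determined, and the second threshold has not been observed before.

Several ingredients are borrowed. Robustness through a weak distance goes back to Donoho and Liu (1988), and Schrab and Kim (2025) raise a critical value by the largest possible effect of corruption. Our first search step follows Baranowski et al. (2019) and Kovács et al. (2023). Our use of minimax duality was suggested by Bousquet et al. (2019), who improve an approximation factor in density estimation from 3 to 2. The lower bounds use the paired perturbations of Paninski (2008). They also draw on the ideas behind targeted poisoning (Hanneke et al., 2022) and the separation of oblivious from adaptive contamination in testing (Canonne et al., 2023).

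Section 2 introduces depth regions and the model, and Section 3 describes the algorithms. Sections 4 and 5 give the upper and lower bounds. Proofs are in Appendix A.

## 2 Preliminary material

Throughout, $C$ and $c$ are positive absolute constants whose values may vary. For measures, we write $f(\psi)=\int\psi\,df$, and $f\le P$ means that $f(A)\le P(A)$ for every Borel set $A$.

### 2.1 Depth regions

A depth function $\mathcal D(\cdot;M)$ with reference distribution $M$ has regions $\{x:\mathcal D(x;M)\ge t\}$. An adversary can distort an estimated reference distribution, so we allow the reference to vary. Let $\mathcal C$ be a family of Borel subsets of $\mathbb R^d$ with VC dimension at most $v\ge1$. There are three natural choices.

- The ellipsoids, which are the regions of all Mahalanobis depths. Here $v=\binom{d+2}2$.
- The halfspaces, from which halfspace depth is built. Here $v=d+1$.
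- The nested regions of one fixed depth function. Here $v=1$.

**Definition 1** (Region distance). For distributions $F$ and $G$, let
$$\rho(F,G)=\sup_{A\in\mathcal C}|F(A)-G(A)|.$$

For two samples and one depth function, $\rho$ is the Kolmogorov–Smirnov statistic of the depth ranks. For ellipsoids, it is the largest such statistic over all Mahalanobis depths. This version is affine invariant and requires no moments. It is positive whenever $F\ne G$, by the Cramér–Wold theorem, since an open halfspace is an increasing union of balls. In particular, it detects a change in the sign of a correlation.

We adjoin $\emptyset$, $\mathbb R^d$ and all complements to $\mathcal C$, which leaves $\rho$ unchanged. We make the usual assumption that suprema and selections are measurable. For fixed points $x_i$ and independent uniform signs $\sigma_i$, the standard VC bound (Vershynin, 2018, Section 8.3) gives
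$$\mathrm E\sup_{A\in\mathcal C}\Big|\sum_{i=1}^m\sigma_i1_A(x_i)\Big|\le C\sqrt{vm}.\tag{1}$$

### 2.2 The data model and the effect of contamination on depth regions

Let $0=k_0<k_1<\dots<k_{\ell+1}=N$. The clean observations $X_i^\circ$ are independent, with law $F_j$ on segment $j$, which is $(k_{j-1},k_j]$. For $1\le j\le\ell$, put
$$\kappa_j=\rho(F_j,F_{j+1}),\qquad \Delta_j=\min(k_j-k_{j-1},\,k_{j+1}-k_j).$$

Fix $\varepsilon\in[0,1/3)$. Let $B_i$ be independent Bernoulli($\varepsilon$) variables, independent of the clean data. We observe $X_i=X_i^\circ$ if $B_i=0$, and a value chosen by an adversary if $B_i=1$.

**Definition 2** (Adversaries). An *adaptive* adversary may use the model, all the $X_i^\circ$, all the $B_i$ and private randomness. An *oblivious* adversary draws its values independently from arbitrary fixed laws $Q_1,\dots,Q_N$.

In the oblivious case, the $X_i$ are independent with laws $(1-\varepsilon)F_j+\varepsilon Q_i$. Smaller and time-varying contamination rates are included.

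Write $f_j=(1-\varepsilon)F_j$. For an interval $I$, let $P_I$ be the empirical law of the observations in $I$. If $I$ lies in segment $j$, let
$$P_I^\circ=\frac1{|I|}\sum_{i\in I}(1-B_i)\delta_{X_i^\circ},\qquad e(I)=\sup_{A\in\mathcal C}|P_I^\circ(A)-f_j(A)|.$$
Applying $P_I\ge P_I^\circ$ to $A$ and its complement gives
$$f_j(A)-e(I)\le P_I(A)\le f_j(A)+\varepsilon+e(I).\tag{2}$$
Define the *margin* $\gamma_j=(1-\varepsilon)\kappa_j-2\varepsilon$. By (2), for every adversary,
$$\rho(P_I,P_J)\le\varepsilon+e(I)+e(J)\quad\text{if $I,J$ lie in one segment},\tag{3}$$
$$\rho(P_I,P_J)\ge\varepsilon+\gamma_j-e(I)-e(J)\quad\text{if $I,J$ lie in segments $j,j+1$}.\tag{4}$$

Symmetrization and (1) give $2|I|(\mathrm E\,e(I))^2\le C_0v$ for an absolute constant $C_0$, which we now fix. Changing one pair $(X_i^\circ,B_i)$ changes $e(I)$ by at most $1/|I|$. The bounded differences inequality therefore yields
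$$\Pr\big(|I|\,e(I)^2>C_0v+s\big)\le e^{-s},\qquad s\ge0.\tag{5}$$

## 3 Proposed change-point algorithms

The first algorithm counts and locates the changes under any adversary. The second sharpens the locations when the adversary is oblivious.

### 3.1 A tolerant multiscale scan

A *block* is an interval $(t,t+m]\subset(0,N]$, where $m$ is a power of two and $m$ divides $t$. Besides $\varepsilon$, the inputs are a level $\alpha\in(0,1)$ and a power of two $m_0$, with default $m_0=1$. Put
$$\lambda_m=\sqrt{\frac{C_0v+2\log(2N/(m\alpha))}{m}},\qquad \operatorname{pen}(m)=2\log\big(1+|\log_2(m/m_0)|\big).$$

**Algorithm 1.**

1. *Scan.* For each pair of blocks $(t,t+m]$ and $(t+2m,t+3m]$, flag the open window $(t,t+3m)$ if
$$\rho\big(P_{(t,t+m]},P_{(t+2m,t+3m]}\big)>\varepsilon+2\lambda_m.$$
Visit the flagged windows in order of increasing length. Keep a window if it is disjoint from those already kept. Let $\tilde k_1<\dots<\tilde k_{\hat\ell}$ be the left endpoints of the kept windows, and set $\tilde k_0=0$ and $\tilde k_{\hat\ell+1}=N$.

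2. *Frame.* For each $j\le\hat\ell$, let $n$ be the largest power of two not exceeding $\min(\tilde k_j-\tilde k_{j-1},\tilde k_{j+1}-\tilde k_j)/10$. If there is none, use $\tilde k_j$ as the estimate. Otherwise put $t=n\lfloor\tilde k_j/n\rfloor$, and define the flanks $L=(t-n,t]$ and $R=(t+2n,t+3n]$.

3. *Locate.* For an integer $x\in[t,t+2n]$, let $I_m^-(x)$ be the last block of length $m$ in $(0,x]$, and let $I_m^+(x)$ be the first in $(x,N]$. Set
$$D_m(x)=\max\big\{\rho(P_{I_m^-(x)},P_L),\ \rho(P_{I_m^+(x)},P_R)\big\}.$$
Return a minimizer $\hat k_j$ of
$$T(x)=\max_{m=1,2,4,\dots,n}\big\{m\,(D_m(x)-\varepsilon-\lambda_n)_+^2-\operatorname{pen}(m)\big\}.$$

The last step selects the point whose two sides are most compatible with the corresponding flanks.

### 3.2 Refinement by a minimax score

Step 3 searches over $\mathcal C$ on short blocks, so its error involves $v$. To avoid this, we learn one score from the flanks. The obvious score is the indicator of the region that best separates them. Up to sampling error, its observed gap is at least $(1-\varepsilon)\kappa_j-\varepsilon$, and near the change the adversary can move each side by a further $\varepsilon$. This argument needs $(1-\varepsilon)\kappa_j>3\varepsilon$. A nonlinear combination of regions reaches the exact limit.

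Define
$$p=\min\Big\{\frac12,\ \frac{1-3\varepsilon+\sqrt{(1-3\varepsilon)^2+4\varepsilon^2}}2\Big\},\qquad \xi=\frac\varepsilon p,\qquad \tau=\tau(\varepsilon)=(3-\xi)\varepsilon.\tag{6}$$
The second entry in the minimum is the positive root of $y^2=(1-3\varepsilon)y+\varepsilon^2$, and it exceeds $\varepsilon$. Consequently,
$$\xi<1,\qquad \tau\le1-p,\qquad\text{and}\qquad \tau=1-p\ \text{ if }p<1/2.\tag{7}$$
For $\varepsilon\le(3-\sqrt5)/4\approx0.191$, we have $p=1/2$ and $\tau=3\varepsilon-2\varepsilon^2$.

Let $(\mu,z)=(0,\xi^2)$ if $p=1/2$, and $(\mu,z)=(\xi^2,0)$ otherwise. Put
$$\beta=1+(1-\xi)^2,\qquad \zeta=(1+\mu)\tau-\mu(1-\varepsilon).$$
For $a,b\in[0,1]$, define
$$\chi(a,b)=\max\Big\{a-(1+\mu)b,\ \frac{a-\beta b}{1-b}\Big\},\qquad \varphi(a,b)=\max\{\chi(a,b),\,z-1\},$$
where the fraction is $-\infty$ at $b=1$. Let $\Psi$ be the convex hull of the functions $x\mapsto\varphi(a(x),b(x))$, where $a$ and $b$ are convex combinations of indicators of sets in $\mathcal C$.

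**Lemma 1.** *Every $\psi\in\Psi$ takes values in $[z-1,1]$. For any finitely supported distributions $P$ and $Q$, there are $\psi\in\Psi$ and $\vartheta\in\mathbb R$ such that*
$$\begin{aligned} f(\psi)+\varepsilon(z-1)&\ge\vartheta+\big[Q(A)-(1+\mu)f(A)-\zeta\big],\\ g(\psi)+\varepsilon&\le\vartheta-\big[P(A)-(1+\mu)g(A)-\zeta\big]\end{aligned}\tag{8}$$
*for all $A\in\mathcal C$ and all nonnegative measures $f\le P$ and $g\le Q$ of mass $1-\varepsilon$.*

The measures $f$ and $g$ are the possible clean parts of the flanks. The left sides of (8) bound the mean scores under fresh contamination. Thus one score serves for every possible explanation of the flanks.

**Algorithm 2.** Run Steps 1 and 2 of Algorithm 1. For each frame, choose $(\psi,\vartheta)$ from Lemma 1 with $P=P_L$ and $Q=P_R$, using only the flanks. Return
$$\check k_j\in\operatorname*{argmax}_{t\le x\le t+2n}\ \sum_{t<i\le x}\big(\psi(X_i)-\vartheta\big).$$

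For nested regions, Algorithm 1 takes $O(N\log^2N)$ operations once the depths are known, using sorting and binary search. For ellipsoids, a direct implementation examines $N^{O(d^2)}$ subsets. We make no claim of computational efficiency for large $d$, or for Algorithm 2.

## 4 Consistency of the algorithms

We need one assumption, in which $C_1$ is a sufficiently large absolute constant.

**Assumption 1.** For every $1\le j\le\ell$, we have $\gamma_j>0$ and
$$\gamma_j^2\Delta_j\ge C_1\Big(v+\log\frac N{\alpha\Delta_j}\Big).$$

The assumption is empty when $\ell=0$. It allows large, closely spaced changes to occur alongside small, isolated ones.

**Theorem 1.** *Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-\alpha$ with the following properties, for any adaptive adversary. On $\mathcal E$, Algorithm 1 returns $\hat\ell=\ell$. For every $j\le\ell$ and $s\ge0$,*
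$$\Pr\Big(\mathcal E\cap\Big\{|\hat k_j-k_j|>\frac{C(v+\omega_j+s)}{\gamma_j^2}\Big\}\Big)\le20e^{-s},$$
*where $\omega_j=\log(1+|\log_2(m_0\gamma_j^2)|)$.*

With $m_0=1$, the term $\omega_j$ is an iterated logarithm of $1/\gamma_j$. If a lower bound $\gamma\le\min_j\gamma_j$ is known, choose $m_0$ within a factor two of $\gamma^{-2}$. Then $\omega_j/\gamma_j^2\le C/\gamma^2$, and a union bound shows that, with probability at least $1-2\alpha$,
$$\hat\ell=\ell\qquad\text{and}\qquad\max_j|\hat k_j-k_j|\le C\,\frac{v+\log(\ell/\alpha)}{\gamma^2}.\tag{9}$$

Consider the setting of Ramsay and Chenouri (2020), where $\ell$ and the $F_j$ are fixed and the spacing is proportional to $N$. Use ellipsoids, $\alpha=1/N$ and $m_0=1$. Theorem 1 gives
$$\Pr(\hat\ell=\ell)\to1,\qquad\max_j|\hat k_j-k_j|=O_p(1)\qquad\text{whenever}\quad\varepsilon<\min_j\frac{\kappa_j}{2+\kappa_j}.$$
At $\varepsilon=0$, this requires only $F_j\ne F_{j+1}$.

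The next theorem removes the dimension from the error.

**Theorem 2.** *Let Assumption 1 hold, and let the adversary be oblivious. Suppose that an index $j$ satisfies*
$$\bar\gamma_j:=(1-\varepsilon)\kappa_j-\tau(\varepsilon)>0,\qquad\bar\gamma_j^2\Delta_j\ge C_1(1-\xi)^{-4}v.$$
*Then, with $\mathcal E$ as in Theorem 1, Algorithm 2 satisfies*
$$\Pr\big(\mathcal E\cap\{|\check k_j-k_j|\ge r\}\big)\le C\exp(-c\,r\bar\gamma_j^2),\qquad r\ge1.$$

The factor $(1-\xi)^{-4}$ is bounded for $\varepsilon\le1/4$. Algorithm 2 needs no knowledge of the jumps or spacings.

Algorithm 1 can also be run on the combined sample depth ranks used by Ramsay and Chenouri. This version is fast, but its guarantee requires a larger jump. Let $F_*$ be a reference distribution, and let $H_j$ be the distribution function of $\mathcal D(Y;F_*)$ for $Y\sim F_j$.

**Corollary 1.** *Let $\mathcal D$ be halfspace or spatial depth. Suppose that every $H_j$ is $\Lambda$-Lipschitz, and that the depth function of the clean sample converges uniformly in probability to $\mathcal D(\cdot;F_*)$. Fix $\varepsilon$, $\Lambda$ and $\varepsilon'>(1+4\Lambda)\varepsilon$. Apply Algorithm 1, with tolerance $\varepsilon'$ and $\mathcal C$ the half-lines, to the depth ranks of the observed sample. Then Theorem 1 holds with $v=1$, with $\Pr(\mathcal E)\ge1-\alpha-o(1)$, and with*
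$$\gamma_j=(1-\varepsilon)\sup_t|H_j(t)-H_{j+1}(t)|-2\varepsilon'.$$

The supremum is at least the rank signal $|\int H_{j+1}\,dH_j-1/2|$ in their Assumption 4.

## 5 Optimality of the algorithms

In this section, $\mathcal C$ is the family of ellipsoids, $d\ge4$, $v=\binom{d+2}2$, $0<\varepsilon<1/3$ and $0<\kappa\le1$. Let $\Delta$ be a positive integer. Call a model *admissible* if all segments have length at least $\Delta$, all jumps are at least $\kappa$, and all $F_j$ are symmetric about the origin. In our constructions, every change is a change of covariance matrix.

Consider admissible models with exactly one change, where this number is known. Let $r_{\rm obl}$ be the infimum of those $r$ for which some estimator satisfies $\Pr(|\hat k_1-k_1|\le r)>3/4$ for every such model and every oblivious adversary. Define $r_{\rm ad}$ in the same way for adaptive adversaries.

**Theorem 3.** *Let $N\ge3\Delta$.*

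1. *If $(1-\varepsilon)\kappa\le2\varepsilon$, every estimator has $\Pr(\hat\ell\ne\ell)\ge1/2$ for some admissible model and oblivious adversary. Moreover, $r_{\rm obl}\ge\Delta/2$.*
2. *If $(1-\varepsilon)\kappa<\tau(\varepsilon)$, then $r_{\rm obl}\ge c\min(d,\Delta)$ for all $d\ge d_0(\varepsilon,\kappa)$.*
3. *For every $\kappa\le1$, we have $r_{\rm ad}\ge\frac12\min(\lfloor c\varepsilon d^2\rfloor,\Delta)$.*

Parts 1 and 2 show that the thresholds in Theorems 1 and 2 are exact. At ten percent contamination, for example, counting requires $\kappa>2/9$, while the transition to dimension-free errors occurs at $\kappa=14/45$. Between these values, no amount of additional data removes the dimension from the error. Part 3 shows that Theorem 2 cannot hold for adaptive adversaries.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds whenever $\varepsilon\le1/4$ and $0<\gamma:=(1-\varepsilon)\kappa-2\varepsilon\le c\varepsilon$.*

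1. *If $N\ge4\Delta$ and $\gamma^2\Delta\le c\,(v+\log(N/\Delta))$, every estimator has $\Pr(\hat\ell\ne\ell)\ge1/4$ for some admissible model and adaptive adversary.*
2. *Let $\ell\ge1$ and $N\ge2(\ell+1)\Delta$. Let $r\le\Delta$ be a positive integer with $\gamma^2r\le c\,(v+\log\ell)$. Every estimator has $\Pr(\max_j|\hat k_j-k_j|\ge r/2)\ge1/4$ for some admissible model with $\ell$ changes and adaptive adversary.*

Thus, in this range and at a fixed level, Assumption 1 and (9) are optimal up to absolute constants in all their parameters. We leave open the boundary case $(1-\varepsilon)\kappa=\tau$, and the exact order in $d$ of the oblivious error between the thresholds.

## A Proofs

### Proof of Theorem 1

Let $\mathcal E$ be the event that $e(I)\le\lambda_{|I|}$ for every block $I$ contained in a segment. By (5), summing over powers of two $m\le N$,
$$\Pr(\mathcal E^c)\le\sum_m\frac Nm\Big(\frac{m\alpha}{2N}\Big)^2\le\alpha.$$
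We work on $\mathcal E$.

*Counting.* By (3), every flagged window contains a change-point. Let $m_j$ be the largest power of two not exceeding $\Delta_j/100$. For large $C_1$, Assumption 1 ensures that $m_j$ exists and that $\lambda_m\le\gamma_j/5$ for all $m\ge m_j$. Choose a multiple $t$ of $m_j$ with $t+m_j\le k_j<t+2m_j$. By (4), the window $(t,t+3m_j)$ is flagged.

This window meets a kept window of no greater length, possibly itself. That kept window lies within $6m_j<\Delta_j$ of $k_j$, so it contains $k_j$ and no other change-point. The kept windows are disjoint and each contains a change-point. Hence
$$\hat\ell=\ell,\qquad 0<k_j-\tilde k_j<0.03\Delta_j.$$

*Frames.* Each gap $\tilde k_{j+1}-\tilde k_j$ is between $0.97$ and $1.03$ times the true gap. Therefore the frame for $k_j$ exists and satisfies
$$0.048\Delta_j<n\le0.103\Delta_j,\qquad t<k_j<t+2n.\tag{10}$$
Its flanks are blocks in segments $j$ and $j+1$, and $\lambda_n\le\gamma_j/5$. Since $n$ is a power of two dividing $t$, at most four pairs $(n,t)$ satisfy (10).

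*Locations.* Let $Z$ be the maximum of $m\,e(I)^2-\operatorname{pen}(m)$ over all blocks $I$ of length $m\le\Delta_j/4$ contained in $(k_j-4m,k_j]$ or in $(k_j,k_j+4m]$. There are at most eight such blocks of each length. By (5),
$$\Pr(Z>C_0v+s)\le8e^{-s}\sum_{i\in\mathbb Z}(1+|i|)^{-2}\le20e^{-s}.\tag{11}$$
By (3), $T(k_j)\le Z$, and hence $T(\hat k_j)\le Z$.

Suppose that $\hat k_j\ge k_j+2$. Choose a power of two $m$ with $2m\le\hat k_j-k_j<4m$. Then $m\le n$, and $I=I_m^-(\hat k_j)$ lies in $(k_j,k_j+4m]$. By (4),
$$m\big(\gamma_j/2-e(I)\big)_+^2\le T(\hat k_j)+\operatorname{pen}(m)\le Z+\operatorname{pen}(m).$$
Also $m\,e(I)^2\le Z+\operatorname{pen}(m)$. Writing $y=m\gamma_j^2$, we obtain
$$y\le16\big(Z+\operatorname{pen}(m)\big)\le16Z+32\omega_j+32\log(1+|\log_2y|).$$
For $y\ge1$, the last term is at most $y/2+C$. Thus $y\le C(v+\omega_j+s)$ whenever $Z\le C_0v+s$.

The case $\hat k_j\le k_j-2$ is the same, using $I_m^+(\hat k_j)$ and $R$. An error of at most one already satisfies the stated bound. Now apply (11). ∎

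### Proof of Lemma 1

*A scalar inequality.* Since $\beta>1$, we have $\chi\le1$, which gives the range of $\psi$. We claim that
$$\chi(a,b)+\chi(b,a)\le z.\tag{12}$$
Each maximum has two entries, so by symmetry there are three cases. We may ignore entries equal to $-\infty$.

The two linear entries sum to $-\mu(a+b)\le0$.

The sum of the two fractions, multiplied by $(1-a)(1-b)$, is
$$-(a-b)^2-(\beta-1)(a+b-2ab)\le0.$$

For one entry of each kind, we need $a-\beta b\le(1-b)\big((1+\mu)a-b+z\big)$. Since $z\ge za$ and $\mu+z=\xi^2$, it suffices that
$$(1-b)\big((1+\xi^2)a-b\big)-a+\beta b\ge0.$$
The left side is affine in $a$. It equals $b(\beta-1+b)$ at $a=0$ and $(b-\xi)^2$ at $a=1$. This proves (12).

It follows that $\varphi(a,b)\ge\chi(a,b)$ and $z-\varphi(a,b)\ge\chi(b,a)$. Hence, for all $u,w\in[0,1]$,
$$\begin{aligned}a-(1+\mu)(b-u)_+&\le(1-u)\varphi(a,b)+\beta u,\\ b-(1+\mu)(a-w)_+&\le(1-w)\big(z-\varphi(a,b)\big)+\beta w.\end{aligned}\tag{13}$$
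Indeed, the first inequality is piecewise linear in $u$, so it need only be checked at $u=0,b,1$. There it follows from the definition of $\chi$ and from $\beta>1$. The second is checked in the same way.

We also need an identity. By (7), in both cases of the definition of $(\mu,z)$ we have $\mu(1-\tau)+z/2=p\xi^2=\varepsilon\xi$. Substituting this into the definition of $\zeta$ gives
$$2\zeta=z(1-2\varepsilon)+2(1+\beta)\varepsilon.\tag{14}$$

*The game.* Choose finitely many sets representing all traces of $\mathcal C$ on the joint support of $P$ and $Q$. The functions in $\Psi$ built from these sets form a compact convex set of vectors on that support. One player chooses such a function $\psi$. The other chooses $(f,g,A,A')$, where $A,A'$ are representatives and $f,g$ are extreme points of the two polytopes of measures in the lemma. The payoff is $\Pi_1-\Pi_2$, where
$$\begin{aligned}\Pi_1&=f(\psi)+\varepsilon(z-1)-Q(A')+(1+\mu)f(A')+\zeta,\\ \Pi_2&=g(\psi)+\varepsilon+P(A)-(1+\mu)g(A)-\zeta.\end{aligned}$$

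Fix a mixed strategy of the second player. Put $a(x)=\Pr(x\in A)$ and $b(x)=\Pr(x\in A')$. Write $\mathrm Ef=(1-u)P$ and $\mathrm Eg=(1-w)Q$, where $u,w$ take values in $[0,1]$ and $P(u)=Q(w)=\varepsilon$.

At each atom $x$ of $P$, the density $df/dP$ lies in $[0,1]$, so
$$\mathrm E\Big[1_{A'}(x)\frac{df}{dP}(x)\Big]\ge\big(b(x)-u(x)\big)_+.$$
Therefore $\mathrm Ef(A')\ge P((b-u)_+)$, and likewise $\mathrm Eg(A)\ge Q((a-w)_+)$.

Take $\psi=\varphi(a,b)$. Integrate the two lines of (13) against $P$ and $Q$ respectively, and add. This gives
$$\mathrm E\big[P(A)+Q(A')-(1+\mu)\big(f(A')+g(A)\big)\big]\le\mathrm E[f(\psi)-g(\psi)]+z(1-\varepsilon)+2\beta\varepsilon.$$
By (14), this says that $\mathrm E(\Pi_1-\Pi_2)\ge0$.

The payoff is affine in $\psi$. The finite-dimensional minimax theorem therefore provides one $\psi$ with $\Pi_1\ge\Pi_2$ for all pure strategies. The inequality extends to all $f$ and $g$, since the payoff is affine in them for fixed sets. Finally, $\Pi_1$ depends only on $(f,A')$ and $\Pi_2$ only on $(g,A)$. Any $\vartheta$ between $\max\Pi_2$ and $\min\Pi_1$ satisfies (8). ∎

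### Proof of Theorem 2

*The size of $\Psi$.* Wherever the fraction in $\chi$ exceeds the linear entry, we have
$$(1+\mu)(1-b)>\beta-a\ge(1-\xi)^2.$$
The partial derivatives of the fraction are $1/(1-b)$ and $(a-\beta)/(1-b)^2$. Since $\mu\le1$, they are bounded there by $2(1-\xi)^{-2}$ and $4(1-\xi)^{-2}$ in absolute value. Thus $\varphi$ is Lipschitz with constant $\Lambda_0=5(1-\xi)^{-2}$.

The vector contraction inequality (Maurer, 2016) states that, for a $\Lambda_0$-Lipschitz function $\varphi$ and independent uniform signs,
$$\mathrm E\sup_{a,b}\sum_i\sigma_i\varphi\big(a(x_i),b(x_i)\big)\le\sqrt2\,\Lambda_0\,\mathrm E\sup_{a,b}\sum_i\big(\sigma_i a(x_i)+\sigma_i'b(x_i)\big).$$
Taking convex hulls does not change the supremum of a linear functional. By symmetrization and (1), an interval $I$ of length $n$ in segment $j$ therefore satisfies
$$\mathrm E\sup_{\psi\in\Psi}\pm\big(P_I^\circ(\psi)-f_j(\psi)\big)\le C(1-\xi)^{-2}\sqrt{v/n}.\tag{15}$$

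*The drift.* Fix one of the at most four deterministic frames satisfying (10), and let $\eta=\bar\gamma_j/16$. Let $\mathcal F$ be the event that $P_L^\circ-f_j$ and $P_R^\circ-f_{j+1}$ are at most $\eta$ in absolute value on all sets in $\mathcal C$ and all functions in $\Psi$. By (5), (15), bounded differences and the hypothesis on $\Delta_j$,
$$\Pr(\mathcal F^c)\le Ce^{-cn\bar\gamma_j^2}.$$

Condition on all variables in the flanks, and suppose that $\mathcal F$ holds. The mass of $P_L^\circ$ is within $\eta$ of $1-\varepsilon$. By scaling it down, or adding a multiple of $P_L-P_L^\circ$, we obtain a measure $f\le P_L$ of mass exactly $1-\varepsilon$. This measure is within $2\eta$ of $f_j$ on $\mathcal C$ and on $\Psi$.

The adversary is oblivious, so the observations in $(t,t+2n]$ remain independent and keep their original laws. For $t<i\le k_j$ and any $A\in\mathcal C$, inequalities (8) and (2) give
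$$\begin{aligned}\mathrm E\psi(X_i)-\vartheta&\ge f_j(\psi)+\varepsilon(z-1)-\vartheta\\&\ge f_{j+1}(A)-(1+\mu)f_j(A)-\zeta-7\eta\\&\ge(1+\mu)\big(f_{j+1}(A)-f_j(A)-\tau\big)-7\eta.\end{aligned}$$
The last line uses $f_{j+1}(A)\le1-\varepsilon$. Taking the supremum over $A$ shows that the mean is at least $\bar\gamma_j/2$. In the same way, the second line of (8) gives $\mathrm E\psi(X_i)-\vartheta\le-\bar\gamma_j/2$ for $k_j<i\le t+2n$.

*The error.* Put $\nu=\bar\gamma_j/2$ and $S_m=\sum_{k_j<i\le k_j+m}(\psi(X_i)-\vartheta)$. Each summand has range of length at most two. By Hoeffding's lemma, $\exp(\nu S_m+m\nu^2/2)$ is a supermartingale. If $\check k_j\ge k_j+r$, then $S_m\ge0$ for some $m\ge r$. By the maximal inequality, this has probability at most $e^{-r\nu^2/2}$. The same argument applies to the left of $k_j$.

For this frame and $r\le2n$, the error probability is therefore at most $Ce^{-cr\bar\gamma_j^2}$. For $r>2n$, it is zero. On $\mathcal E$, the algorithm uses one of the frames satisfying (10), and a union bound completes the proof. ∎

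### Proof of Corollary 1

Let $\eta=(\varepsilon'-\varepsilon)/(2\Lambda)>2\varepsilon$. Replacing a fraction $q$ of a sample changes halfspace depth by at most $q$ and spatial depth by at most $2q$. Hence, with probability $1-o(1)$, the observed depth function $\hat{\mathcal D}$ is uniformly within $\eta$ of $\mathcal D(\cdot;F_*)$.

Define $e(I)$ using the regions of $\mathcal D(\cdot;F_*)$, so that (5) holds with $v=1$. On the preceding event, for $I$ in segment $j$,
$$-\Lambda\eta-e(I)\le P_I(\hat{\mathcal D}\le t)-(1-\varepsilon)H_j(t)\le\varepsilon+\Lambda\eta+e(I).$$
Thus the ranks satisfy (3) and (4), with $\varepsilon'$ in place of $\varepsilon$ and with the stated margins. The proof of Theorem 1 used only (3)–(5). ∎

### Constructions for the lower bounds

Let $u_{ij}=(e_i+e_j)/\|e_i+e_j\|$ for $1\le i\le j\le d$, where the $e_i$ are the standard basis vectors. Call the uniform law on $\{\pm u_{ij}\}$ an *atom*.

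The matrices $u_{ij}u_{ij}^\top$ are linearly independent. For any prescribed signs, there is therefore a symmetric matrix $H$ whose values $u_{ij}^\top Hu_{ij}$ are those signs. For small $\eta>0$, the ellipsoid $\{x:x^\top(I+\eta H)x\le1\}$ selects exactly the atoms with negative sign. So $\rho$ equals total variation distance on mixtures of atoms. These mixtures are symmetric, and distinct ones have distinct covariance matrices.

Reserve four atoms $E_L,E_R,E_0,E_*$. Let $K$ be the largest even integer with $2K+4\le d(d+1)/2$, so that $K\ge cv$. Let $U$ and $U'$ be the uniform mixtures of two further disjoint sets of $K$ atoms.

We specify a clean law $F$ through its *clean part* $f=(1-\varepsilon)F$. An oblivious adversary can produce any observed law that dominates $f$. We use the standard fact that, if two mixtures of data laws are within total variation distance $1/2$, every test between them has an error probability of at least $1/4$.

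Given $\gamma\ge0$ equal to zero or as in Theorem 4, put $h=(1-3\varepsilon)/2$ and $\theta=4\gamma/h$. In Theorem 4, we have $\theta\le32\gamma\le1/2$ and $\gamma\le\varepsilon/4$. Group the atoms of $U$ into couples. For $\sigma\in\{\pm1\}^{K/2}$, let $U_\sigma$ give masses $(1\pm\theta\sigma_i)/K$ to the two atoms of couple $i$. Define $U'_\sigma$ likewise, and set
$$\begin{aligned}f_\sigma&=hU+hU'_\sigma+(\varepsilon-\gamma)E_L+(\varepsilon+\gamma)E_0,\\ g_\sigma&=hU_\sigma+hU'+(\varepsilon-\gamma)E_R+(\varepsilon+\gamma)E_0,\\ P&=hU+(h+4\gamma)U'+(2\varepsilon-5\gamma)E_L+(\varepsilon+\gamma)E_0,\\ Q&=(h+4\gamma)U+hU'+(2\varepsilon-5\gamma)E_R+(\varepsilon+\gamma)E_0.\end{aligned}$$
Let $f_0$ be $f_\sigma$ with $U'$ in place of $U'_\sigma$. Put $f^*=P-\varepsilon E_0$ and $g^*=Q-\varepsilon E_0$. The measures $f_0,f_\sigma,f^*$ are clean parts dominated by $P$, and $g_\sigma,g^*$ are clean parts dominated by $Q$.

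The positive part of $f^*-g_\sigma$ has mass
$$h\theta/2+4\gamma+(2\varepsilon-5\gamma)=2\varepsilon+\gamma.$$
The same holds for $g^*-f_\sigma$. Each of these two pairs therefore has jump $(2\varepsilon+\gamma)/(1-\varepsilon)$. Finally, define the observed laws
$$\begin{aligned}M&=f_0+(\varepsilon-\gamma)E_R+\gamma E_0,\\ M^f_\sigma&=f_\sigma+(\varepsilon-\gamma)E_R+\gamma E_0,\\ M^g_\sigma&=g_\sigma+(\varepsilon-\gamma)E_L+\gamma E_0.\end{aligned}\tag{16}$$

A *site* consists of three consecutive stretches and has two possible states. We use two kinds of site.

| Kind | State | Clean parts | Observed laws |
|---|---|---|---|
| Counting | 0 | $f_0,\ f_0,\ f_0$ | $P,\ M,\ P$ |
| Counting | 1 | $f^*,\ g_\sigma,\ f^*$ | $P,\ M^g_\sigma,\ P$ |
| Location | 0 | $f_\sigma,\ f_\sigma,\ g^*$ | $P,\ M^f_\sigma,\ Q$ |
| Location | 1 | $f^*,\ g_\sigma,\ g_\sigma$ | $P,\ M^g_\sigma,\ Q$ |

### Proof of Theorem 3

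Divide $(0,N]$ into a left stretch $(0,\Delta]$, a middle stretch $(\Delta,\Delta+r]$ with $r\le\Delta$, and a right stretch. If the two possible assignments of the middle stretch give data laws within total variation distance $1/2$, the corresponding minimax error is at least $r/2$.

*Part 1.* Use one site with $\gamma=0$ and $r=\Delta$. The jumps are $2\varepsilon/(1-\varepsilon)\ge\kappa$, and the three laws in (16) coincide. Thus the two states give identical data laws. A counting site proves the first claim, and a location site proves the second.

*Part 2.* With $p$ and $\xi$ from (6), use the outer observed laws
$$\begin{aligned}P'&=\varepsilon E_L+pU+(p-\varepsilon)U'+(1-2p)E_0,\\ Q'&=\varepsilon E_R+(p-\varepsilon)U+pU'+(1-2p)E_0.\end{aligned}$$
Let $w$ be a function on the atoms of $U'$ with $U'(w)=\xi$. Take it to equal one on $\lfloor\xi K\rfloor$ atoms, to be fractional on at most one, and to vanish on the rest. Permute its values uniformly at random. Then $g=Q'-p\,wU'$ is a clean part dominated by $Q'$.

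Let $A$ consist of $E_L$, the atoms of $U$, and the atoms where $w=1$. Then $g(A)=p-\varepsilon$. By (6) and (7),
$$p+\tau-\varepsilon-1/K\le P'(A)\le p+\tau-\varepsilon\le1-\varepsilon.$$
We can therefore remove mass $\varepsilon$ from $P'$ outside $A$, obtaining a clean part $f$ with $f(A)-g(A)\ge\tau-1/K$. For large $d$, the jump from $f$ to $g$ is at least $\kappa$.

In the first model, the three clean parts are $f,g,g$, and the observed laws are $P'$, $g+\varepsilon E_L$ and $Q'$. The second model is its mirror image, obtained by exchanging left with right, $E_L$ with $E_R$, and $U$ with $U'$. It has the same outer laws, but its middle stretch belongs to the left segment.

In both models, a middle observation falls in the five groups $E_L,E_R,U,U',E_0$ with probabilities
$$\varepsilon,\quad\varepsilon,\quad p-\varepsilon,\quad p-\varepsilon,\quad1-2p.$$
Condition on these group labels and on no atom of $U$ or $U'$ being repeated. After averaging over the permutation, the atoms are uniformly chosen distinct members of their groups, in both models.

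Each atom of $U$ or $U'$ has probability at most $1/(2K)$. A repetition therefore has probability at most $r^2/(4K)$ in either model, and the two mixtures are within total variation distance $r^2/(2K)$. Take $r=\min(\lfloor\sqrt K\rfloor,\Delta)$.

*Part 3.* Let $r=\min(\lfloor\varepsilon K\rfloor,\Delta)$. Split the $2K$ atoms of $U$ and $U'$ uniformly at random into two halves. Let $F_1$ and $F_2$ be uniform on the two halves, so that the jump is one.

The adversary leaves the middle stretch unchanged. Let $T$ be the set of atoms appearing there, which lies in one half. The adversary chooses a uniformly random set $T'$ of the same size in the other half. On each outer stretch, it puts mass $(1-\varepsilon)/K$ on every atom of $T\cup T'$ outside the support of that stretch's clean law. This costs at most $r/K\le\varepsilon$, and the remaining outlier mass goes to $E_0$.

The middle sequence has the same marginal law whichever segment it belongs to. Given that sequence, the atoms outside $T$ fall into three classes: those charged only on the left, those charged only on the right, and $T'$. In both models, these classes form a uniformly random partition with sizes $K-|T|$, $K-|T|$ and $|T|$. Together with $T$, they determine the law of the outer observations. The two data laws are therefore identical. ∎

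### Proof of Theorem 4

A *separator* is a segment with clean and observed law $E_*$. Its jump to any other segment used below is one.

For part 1, use $m=\lfloor N/(4\Delta)\rfloor$ counting sites, each followed by a separator. All stretches have length $r=\Delta$, except that the last separator extends to $N$.

For part 2, cut $(0,N]$ at $2j\Delta$ for $1\le j\le\ell$. Label the pieces cyclically as left, right and separator. Each left piece and the following right piece form a location site, whose middle stretch is the last $r$ positions of the left piece. An unmatched final left piece has clean part $f^*$ and observed law $P$. There are $m=\lceil\ell/3\rceil$ sites.

Every choice of states gives an admissible model. An estimator violating the theorem would distinguish "all sites are in state 0" from "exactly one site is in state 1", with both errors below $1/4$. We rule this out in two cases.

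*The logarithmic term.* Fix $\sigma$. By (16), the chi-square divergence of $M^g_\sigma$ from either $M$ or $M^f_\sigma$ is at most $3h\theta^2\le C\gamma^2$. Put a uniformly chosen site in state 1. By independence, the chi-square divergence of this mixture from the model with all sites in state 0 is at most
$$\frac{(1+C\gamma^2)^r-1}{m}.$$
This is at most one if $\gamma^2r\le c_1\log(1+m)$, for an absolute constant $c_1$. The total variation distance is then at most $1/2$.

*The dimension term.* Suppose instead that $\gamma^2r>c_1\log(1+m)$. The logarithm in the hypothesis of either part is at most $C\log(1+m)$. For sufficiently small $c$, the hypotheses therefore imply
$$\gamma^2r\le2cv,\qquad\gamma r\ge12.\tag{17}$$
Compare the two states of the first site, with its $\sigma$ uniformly random and all other sites fixed in state 0. Outside its middle stretch, the data law depends on neither the state nor $\sigma$.

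Call a middle position *free* if it is drawn from the last summand $\gamma E_0$ in (16). Free positions are outliers, so the adversary may change their values. The number $N_{\rm f}$ of free positions is Binomial$(r,\gamma)$.

Couple the two states so that they share $N_{\rm f}$, the numbers of nonfree observations at $E_L,E_R,E_0$, and the number $n_i$ of observations in each of the $K$ couples. Given these numbers, the counts at the first atoms of the couples are independent. For each couple, either the two states give the same count law, or they give the two laws
$$\operatorname{Bin}(n_i,\tfrac12)\qquad\text{and}\qquad\tfrac12\operatorname{Bin}\big(n_i,\tfrac{1+\theta}2\big)+\tfrac12\operatorname{Bin}\big(n_i,\tfrac{1-\theta}2\big).$$

These laws coincide if $n_i\le1$. In general, their Wasserstein distance is at most $n_i^{3/2}\theta^2/2$. To see this when $n_i\theta^2\le1$, note that their chi-square divergence is
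$$\tfrac12\big[(1+\theta^2)^{n_i}+(1-\theta^2)^{n_i}\big]-1\le(n_i\theta^2)^2.$$
A 1-Lipschitz function has variance at most $n_i/4$ under the first law, so Cauchy–Schwarz and Kantorovich duality give the bound. When $n_i\theta^2>1$, coupling the individual Bernoulli trials gives the smaller bound $n_i\theta/2$.

Couple the counts optimally, and let $W$ be the sum of their absolute differences. Each $n_i$ is binomial with mean at most $r/K$. Hence
$$\mathrm E\big[n_i^{3/2}1\{n_i\ge2\}\big]\le\big(\mathrm En_i\cdot2\,\mathrm E[n_i(n_i-1)]\big)^{1/2}\le\sqrt2\,(r/K)^{3/2},$$
and so $\mathrm EW\le\theta^2r\sqrt{r/K}$.

In either state, the adversary simulates the other state's counts from their conditional law under this coupling. Its own multiset of atoms lacks exactly $W$ members of the other multiset. If $W\le N_{\rm f}$, it fills the free positions, in uniformly random order, with these $W$ atoms and $N_{\rm f}-W$ copies of $E_0$. Otherwise it fills them all with $E_0$. The sign within each atom is drawn independently and uniformly.

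When $W\le N_{\rm f}$, the two final multisets of atoms agree. In both states the middle sequence is exchangeable, so its law is determined by the law of this multiset. By the Chernoff and Markov inequalities, the total variation distance is at most
$$\Pr(W>N_{\rm f})\le e^{-\gamma r/8}+\frac{2\,\mathrm EW}{\gamma r}\le\frac14+C\sqrt{\gamma^2r/K}.$$
Since $v/K$ is bounded by an absolute constant, (17) makes this at most $1/2$ when $c$ is small. This proves both parts. ∎
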